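# Testing Sparse Polynomials and Small Circuits under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every fixed $s$ and $\epsilon$, $\tilde O(n^{1/3})$ samples and queries suffice to test whether $f:\{0,1\}^n\to\{0,1\}$ is computed by a circuit with $s$ unbounded fan-in gates or is $\epsilon$-far from all such circuits, where distance is measured under an arbitrary unknown distribution. The same holds for every class obtained by applying a prescribed set of functions to $s$ conjunctions, and the exponent $1/3$ is optimal for every nontrivial class of this kind. The bound previously available for these circuits, which comes from learning, is linear in $n$.

The proof reduces each of these problems to testing sparse $GF(2)$ polynomials. For $s$-sparse polynomials we give a polynomial-time distribution-free tester with one-sided error that makes $\mathrm{poly}(s,1/\epsilon)\cdot\tilde O(n^{1/3})$ queries. No such bound is possible for circuits: depth-three formulas with $O(\log n)$ gates already require $\Omega(n)$ queries.

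## 1 Introduction

**Background and motivation.** Is it easier to decide that a function has a small representation than to find one? Under the uniform distribution it is much easier. The "testing by implicit learning" method of Diakonikolas et al. [DLM+07] tests size-$s$ circuits, size-$s$ formulas, $s$-sparse polynomials and other classes with $\mathrm{poly}(s,1/\epsilon)$ queries, whatever the number $n$ of variables. Diakonikolas, Lee, Matulef, Servedio and Wan [DLM+08] made the method run in polynomial time for sparse $GF(2)$ polynomials, by simulating the exact learner of Schapire and Sellie [SS96]. The query bounds have since been sharpened [CGM11, Bsh20, Bsh22, BH26].

An exact learner works under every distribution, but these testers do not. They rely on the fact that a long conjunction is almost always false, so that the function is close to a junta. The testing analogue of PAC learning is the *distribution-free* model [GGR98]. There the tester may query $f$ and sample an unknown distribution $\mathcal D$, and distance is measured under $\mathcal D$.

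In this model juntas and many of their subclasses remain testable with no dependence on $n$ [LCS+18, Bsh20]. A single long conjunction, however, requires $n^{\Omega(1)}$ queries [GS09]. Dolev and Ron [DR11] tested conjunctions with $\tilde O(\sqrt n/\epsilon)$ queries, and Chen and Xie [CX16] proved that the answer is $\tilde\Theta(n^{1/3})$ for constant $\epsilon$. Decision lists can be tested with $\tilde O(n^{11/12})$ queries and require $\tilde\Omega(\sqrt n)$ [CFP24], while halfspaces require $\tilde\Omega(n)$ [CP22]. For circuits and sparse polynomials of any fixed size $s\ge2$, we know of no published bound better than the $O(n)$ obtained by learning.

**Our results: distribution-free testing of concise representations.** A *term* is a conjunction of any number of literals. For a set $G$ of functions $\{0,1\}^s\to\{0,1\}$, let

$$\mathcal C(G)=\{g(T_1,\dots,T_s): g\in G,\ T_1,\dots,T_s\text{ terms}\}.$$

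Define $\mathcal C^+(G)$ in the same way, allowing only positive literals.

The literals entering an AND or OR gate form one term or one negated term. So the circuits with at most $s$ unbounded fan-in AND/OR gates form a class $\mathcal C(G)$, where $G$ describes the possible wirings. The definition also captures formulas with $s$ gates, circuits of a prescribed depth, parities of $s$ terms, $s$-sparse $GF(2)$ polynomials, and signs of $s$-sparse real polynomials. Our main result determines the dependence on $n$ for all of these classes, up to logarithmic factors. Throughout, samples are counted as queries.

**Theorem 1.** *Let $G$ be any set of functions on $\{0,1\}^s$, and let $\mathcal C$ be $\mathcal C(G)$ or $\mathcal C^+(G)$.*

1. *For every $\epsilon>0$, the class $\mathcal C$ has a distribution-free tester that makes $O_{s,\epsilon}(n^{1/3}\log^{14}n)$ queries.*
2. *There is an $\epsilon_s>0$ such that, if $G$ contains a nonconstant function, every distribution-free tester for $\mathcal C$ with $\epsilon\le\epsilon_s$ makes $\Omega_s(n^{1/3}/\log^4n)$ queries.*

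The constant in part 1 is very large: our proof gives a tower of height $O(s/\epsilon)$. For the class studied in [DLM+08] we obtain polynomial bounds, and this special case drives the general one.

**Theorem 2.** *There is a distribution-free tester for $s$-sparse $GF(2)$ polynomials that has one-sided error, runs in time $\mathrm{poly}(n,s,1/\epsilon)$, and makes $O(s^8\epsilon^{-5}n^{1/3}\log^8(ns/\epsilon))$ queries.*

For circuits, the constant in Theorem 1 must be at least exponential in $s$.

**Theorem 3.** *There are constants $s_0,c_0>0$ such that, for $s_0\le s\le c_0n$ and $\epsilon=1/3$, distribution-free testing of each of the following classes requires $\Omega(\min\{2^{s/5},n\})$ queries: circuits with $s$ gates, formulas with $s$ gates, depth-three formulas with $s$ gates, and signs of $s$-sparse real polynomials.*

Thus circuits and sparse polynomials, which have polynomially related query bounds in [DLM+07], separate sharply under arbitrary distributions.

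**Techniques.** The tester of [DLM+08] randomly partitions the variables, as in [FKR+04], so that each important variable can be handled without being identified. Under an arbitrary distribution all $n$ variables may be important. Theorem 2 therefore handles whole *monomials* without identifying them.

The tester maintains an invertible submatrix of $(f(x\wedge y))_{x,y}$, as in the learning of automata [Ang87, BBB+00]. An eigenvector computation, in the tradition of Prony's method and [BT88], turns the submatrix into oracles for candidate monomials. Each candidate is passed to the tester of [CX16]. A rejection yields a larger invertible submatrix, which can happen at most $s$ times if $f$ is $s$-sparse.

For a general circuit we cannot expect oracles for the individual terms. In $T_0\wedge(T_1\vee T_2)$, for example, the variables of $T_0$ may be hidden among those of $T_1$ and $T_2$. Negated variables also destroy the low rank of the matrix. Finally, the tester must certify exactly $s$ gates with a permitted wiring, so a larger representation is of no use.

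**Current approach.** The proof of Theorem 1 has three steps.

First, we approximate the role of the all-ones string by a constant number of *centers*. Near any center, along a few parts of a random partition, a small circuit is exactly a sparse polynomial. For well-chosen centers these polynomials determine $f$ on most of $\mathcal D$. We find such centers with probability $\Omega_{s,\epsilon}(n^{-1/10})$ by taking majorities of short lists of samples. This step borrows from dependent random choice [FS11] and from the choice of scale in strong regularity lemmas [AFKS00].

Second, suppose that the local functions really are sparse polynomials. Then the literals fall into a constant number of classes of interchangeable literals. With $O_{s,\epsilon}(\log n)$ queries we collect a few literals from each class that matters, and we look for a circuit on those literals alone. Replacing literals by the conjunctions of their classes gives a circuit with the same wiring that is close to $f$. The tester never learns the classes.

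Third, we check the supposition by applying Theorem 2 *under the distribution of the queries made in the second step*. Testing an oracle's structure and then relying on it is familiar from probabilistically checkable proofs. Here no self-correction is needed, because Theorem 2 holds for every distribution.

**Organization.** Section 3 states the structural theorem about centers. Section 4 gives both algorithms and outlines their analysis. Appendix A proves the structural theorem, and Appendix B proves Theorem 2. Appendices C and D prove completeness and soundness of the general tester. Appendix E proves the lower bounds.

## 2 Preliminaries and Background

**The model:** The distance between $f$ and $h$ is $\Pr_{x\sim\mathcal D}[f(x)\ne h(x)]$. We call $f$ *$\epsilon$-far* from $\mathcal C$ if its distance from every member of $\mathcal C$ is at least $\epsilon$. For every $\mathcal D$, a tester must accept members of $\mathcal C$ and reject $\epsilon$-far functions, each with probability at least $2/3$. It has *one-sided error* if it always accepts members. We assume $n\ge2$ and $\epsilon<1$.

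**Polynomials:** A *monomial* is a possibly empty product of variables. A polynomial over $GF(2)$ is *$t$-sparse* if it is a sum of at most $t$ monomials. Products of monomials are monomials, so every Boolean function of $u$ monomials is $2^u$-sparse.

We write $\mathbf 1$ for the all-ones string. For a function $p$ on $\{0,1\}^E$ and a set $Y\subseteq E$, we write $p[Y]$ for the value of $p$ at the string whose set of zeros is $Y$.

**Lemma 1 ([CDGK91, RB91]).** *If $p$ is a nonzero $t$-sparse $GF(2)$ polynomial, then $p[Y]=1$ for some $Y$ with $|Y|\le\log_2t$.*

**Literals and representations:** Let $\Omega$ be the set of $2n$ literals, and let $Z(x)\subseteq\Omega$ be the set of literals that are false at $x$. A term is any subset $T\subseteq\Omega$. We also regard it as a monomial on $\{0,1\}^\Omega$, so that $T[Y]=1$ exactly when $T\cap Y=\emptyset$. A *representation* $F=g(T_1,\dots,T_s)$ is then a function on $\{0,1\}^\Omega$, and it *computes* the function $f(x)=F[Z(x)]$.

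**Random partitions:** In a random partition $I_1,\dots,I_r$ of $[n]$, the coordinates choose their parts uniformly and independently.

### 2.1 Background on Chen and Xie's algorithm

**Theorem 4 ([CX16], Theorems 1.1 and 1.2).** *Monomials have a distribution-free tester with one-sided error that makes $O(n^{1/3}\epsilon^{-5}\log^7(n/\epsilon))$ queries. For some constant $\epsilon_0>0$, every distribution-free tester for monomials with distance parameter $\epsilon_0$ makes $\Omega(n^{1/3}/\log^3n)$ queries.*

We call their tester **Test-Monomial**. It consists of sampling, binary searches and choices of random subsets, so it runs in polynomial time. Since its error is one-sided, it rejects only when no monomial agrees with the values it has seen.

## 3 On centers near which small circuits become sparse polynomials

Fix a list of $K$ strings, called *centers*, and a partition $I_1,\dots,I_r$. For $Y\subseteq\Omega$ and $U\subseteq[r]$, let $Y_U$ consist of the literals in $Y$ whose variables lie in $\bigcup_{i\in U}I_i$. For a center $z$, obtain the string $z(Y,U)$ from $z$ by flipping the variable of each literal in $Y_U$ that is true at $z$.

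**Definition 1.** *The* view *of $f$ is the function $P:\{0,1\}^\Omega\to\{0,1\}^d$ given by*

$$P[Y]=\big(f(z(Y,U))\big)_{z\text{ a center},\ |U|\le s+1}.$$

Here $d=K\sum_{i\le s+1}\binom ri$, and one query to $P$ costs $d$ queries to $f$.

**Definition 2.** *Fix terms $T_1,\dots,T_s$ and a set $X\subseteq\Omega$ that is closed under negation. A string $z$* covers *$x$ if each $T_j$ is of one of two kinds:*

- dead: *some literal of $T_j\cap X$ is false at both $x$ and $z$;*
- live: *$z$ satisfies $T_j$, and every literal of $T_j\cap X$ is true at $x$.*

Informally, the few literals in $X$ account for the dead terms, and the live terms can be observed by moving from $z$ towards $x$. The next theorem says that covering centers can be guessed, that the view is sparse, and that the view carries enough information to recover $f$.

**Theorem 5.** *For every $s\ge1$ and $\delta\in(0,1)$ there are an integer $K$, a constant $c>0$, and a randomized procedure **Draw-Centers** that takes $O_{s,\delta}(\log n)$ samples and outputs $K$ centers, with the following property. For every $\mathcal D$ and every $f$ computed by a representation $F=g(T_1,\dots,T_s)$, there is a negation-closed set $X$ with $|X|\le K$ such that:*

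1. *With probability at least $cn^{-1/10}$ the output is* good, *meaning that the strings covered by no center have mass at most $\delta$.*
2. *Fix any $K$ centers. With probability at least $0.99$ over a random partition into $r=50Ks(s+2)^2$ parts, every component of the view is $t$-sparse, where $t=2^{s(s+2)}$.*
3. *Fix any centers and any partition, and let $x$ be covered by some center. If $Y\cap X\subseteq Z(x)$ and $P[Y]=P[Z(x)]$, then*
$$F[Y\cup(Z(x)\cap X)]=f(x).$$

## 4 The testing algorithms Test-Poly and Test-Class

We start with polynomials. A *table of order $k$* for $f$ consists of strings $a_1,\dots,a_k,b_1,\dots,b_k$ such that the matrix $(f(a_i\wedge b_j))_{i,j}$ is invertible over $GF(2)$. An *extension* is a pair $(a_{k+1},b_{k+1})$ that turns it into a table of order $k+1$.

**Lemma 2.** *Given a table of order $k$ for an arbitrary $f$, a polynomial-time procedure makes $O(k^4)$ queries and returns either an extension or the following data: bits $c_1,\dots,c_k$, and Boolean functions $\mu_1,\dots,\mu_k$, each computable with $k$ queries to $f$. In the second case:*

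1. *If $f(x)\ne\sum_ic_i\mu_i(x)$, then $(x,\mathbf 1)$ is an extension.*
2. *Given $i$ and $u$ strings on which $\mu_i$ agrees with no monomial, an extension can be found in polynomial time with $O(uk+k^3)$ queries.*

---

**Algorithm Test-Poly**$(f,s,\epsilon)$

Begin with the empty table and perform the round below. Whenever an extension is found, extend the table and begin a new round. Reject if the order reaches $s+1$.

1. Apply Lemma 2 to obtain an extension or the $c_i$ and $\mu_i$.
2. Draw $\lceil(2/\epsilon)\ln(3s+3)\rceil$ samples. If $f\ne\sum_ic_i\mu_i$ at one of them, obtain an extension.
3. For each $i$, run **Test-Monomial** on $\mu_i$ with distance $\epsilon/(2s)$, repeating $\lceil\log_3(3s+3)\rceil$ times. If a run rejects, obtain an extension from the strings it examined.
4. If no extension was found, accept.

**Fig. 1.** The tester for sparse polynomials.

---

Now let $\mathcal C$ be $\mathcal C(G)$ or $\mathcal C^+(G)$. Put $\delta=\epsilon/400$, take $K,c,r,t,d$ from Section 3, and set

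$$w=2^{dt+1},\qquad M=\lceil w(K+1)/\delta\rceil,\qquad \Lambda=(2n+1)^K\,2^{2^s}\,2^{s(K+wM)}.$$

The subroutine **Fit** receives an arbitrary oracle $P:\{0,1\}^\Omega\to\{0,1\}^d$ and builds a set $L$ of at most $wM$ literals. It then searches for an object of the following kind.

**Definition 3.** *A* model *is a pair $(X,H)$, where $X\subseteq\Omega$ has $|X|\le K$, and $H=g(T'_1,\dots,T'_s)$ with $g\in G$ and all $T'_j\subseteq X\cup L$. For $\mathcal C^+(G)$ the $T'_j$ must consist of positive literals. The model* explains *$x$ if*

$$H[Y\cup(Z(x)\cap X)]=f(x)$$

*for every $Y\subseteq L$ such that $Y\cap X\subseteq Z(x)$ and $P[Y]=P[Z(x)]$.*

For a given $L$ there are at most $\Lambda$ models.

---

**Algorithm Compress**$(P,L,Z)$

Write $\Phi(R)=(P[R\cup Y])_{Y\subseteq L}$. Let $Z_i$ be the set of the first $i$ literals of $Z$ in a fixed order. Set $R=\emptyset$, do the following at most $w$ times, and return $R$.

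1. If $\Phi(R)=\Phi(Z)$, leave the loop.
2. By binary search, find $i$ with $\Phi(R\cup Z_{i-1})\ne\Phi(R\cup Z_i)$. Add the $i$-th literal of $Z$ to $R$.

**Algorithm Fit**$(f,P)$

1. Set $L=\emptyset$ and choose $i$ uniformly from $\{0,\dots,M-1\}$. Repeat $i$ times: draw $x\sim\mathcal D$ and add **Compress**$(P,L,Z(x))$ to $L$.
2. Query $P[Y]$ for all $Y\subseteq L$. Draw $\lceil2\epsilon^{-2}\ln(100\Lambda)\rceil$ new samples $x$, and query $f(x)$ and $P[Z(x)]$ for each.
3. Accept if some model explains at least a $1-\epsilon/4$ fraction of the new samples. Otherwise reject.

**Fig. 2.** The subroutines **Compress** and **Fit**.

---

For every $P$, **Fit** uses $O_{s,\epsilon}(\log n)$ samples and queries. By adding dummy queries, we may assume that it makes exactly $q=O_{s,\epsilon}(\log n)$ queries to $P$.

---

**Algorithm Test-Class**$(f,G,\epsilon)$

1. Run **Draw-Centers** $\lceil5n^{1/10}/c\rceil$ times. The *score* of a list of centers is the probability that **Fit** accepts its view, over a random partition and the randomness of **Fit**. Estimate all scores to within $0.01$, with total failure probability at most $0.01$.
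2. Reject if every estimate is below $0.98$. Otherwise select the first list whose estimate is at least $0.98$.
3. Draw a new random partition, and let $P$ be the resulting view for the selected list. Run **Fit**$(f,P)$ once, and reject if it rejects.
4. Let $\mathcal D^*$ be the distribution of a uniformly chosen one of the $q$ queries to $P$ in an independent run of **Fit**$(f,P)$. Run **Test-Poly** on each component of $P$, under $\mathcal D^*$, with sparsity $t$ and distance $1/(100dq)$. Accept if and only if all these runs accept.

**Fig. 3.** The tester for $\mathcal C(G)$ and $\mathcal C^+(G)$.

---

### 4.1 Time and query complexity

**Test-Poly** has at most $s+1$ rounds. A round runs **Test-Monomial** $O(s\log 2s)$ times with distance $\epsilon/(2s)$, and each simulated query costs at most $s$ queries to $f$. This dominates the other steps and gives the query bound of Theorem 2. All steps take polynomial time.

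In **Test-Class**, $O_{s,\epsilon}(\log n)$ runs of **Fit** per list suffice for Step 1, by Hoeffding's inequality. That step therefore costs $O_{s,\epsilon}(n^{1/10}\log^2n)$ queries. Step 4 uses $O_{s,\epsilon}(n^{1/3}\log^{13}n)$ queries to $P$ and samples from $\mathcal D^*$, and each such sample costs one run of **Fit**. The total is $O_{s,\epsilon}(n^{1/3}\log^{14}n)$. For fixed $s$ and $\epsilon$ the running time is polynomial in $n$.

### 4.2 Sketch of completeness

Let $f\in\mathcal C$. With high probability one of the lists in Step 1 is good. For a good list, part 3 of Theorem 5 shows that the true representation, restricted to $X\cup L$, explains almost every sample. Hence some list is selected. That list need not be good, but it has a high score, and part 2 applies to every list. So Steps 3 and 4 pass.

### 4.3 Sketch of soundness

If Step 4 is likely to pass, then **Fit** cannot distinguish $P$ from an oracle whose components are sparse. For such an oracle, any model can be expanded into a member of $\mathcal C$ that agrees with $f$ on almost every string the model explains. If $f$ is far from $\mathcal C$, no model explains enough strings, and Step 3 rejects.

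## 5 Conclusion and future directions

For every fixed size, all nontrivial classes built on conjunctions have distribution-free query complexity $\tilde\Theta(n^{1/3})$ at small constant distance. The dependence on size varies from class to class. It is polynomial for sparse polynomials, while for circuits it lies between an exponential and a tower. Is $2^{\mathrm{poly}(s)}\cdot\tilde O(n^{1/3})$ achievable for constant $\epsilon$?

A second question concerns parity gates that read arbitrarily many input variables. Our argument uses the fact that falsifying a second literal of a term has no further effect, and parities lack this property. We do not know whether the exponent remains $1/3$ for such circuits.

## References

[AFKS00] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 2000.

[Ang87] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 1987.

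[ANPS25] J. Alman, S. Nadimpalli, S. Patel, R. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336.

[BBB+00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 2000.

[BH26] N. Bshouty, G. Haddad. Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615.

[BR95] A. Blum, S. Rudich. Fast learning of $k$-term DNF formulas with queries. *JCSS*, 1995.

[Bsh20] N. Bshouty. Almost optimal testers for concise representations. arXiv:1904.09958.

[Bsh22] N. Bshouty. Almost optimal proper learning and testing polynomials. arXiv:2202.03207.

[BT88] M. Ben-Or, P. Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. *STOC*, 1988.

[CDGK91] M. Clausen, A. Dress, J. Grabmeier, M. Karpinski. On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields. *TCS*, 1991.

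[CFP24] X. Chen, Y. Fei, S. Patel. Distribution-free testing of decision lists with a sublinear number of queries. arXiv:2404.11103.

[CGM11] S. Chakraborty, D. García-Soriano, A. Matsliah. Efficient sample extractors for juntas with applications. *ICALP*, 2011.

[CP22] X. Chen, S. Patel. Distribution-free testing for halfspaces (almost) requires PAC learning. *SODA*, 2022.

[CX16] X. Chen, J. Xie. Tight bounds for the distribution-free testing of monotone conjunctions. *SODA*, 2016. arXiv:1511.03333.

[DLM+07] I. Diakonikolas, H. Lee, K. Matulef, K. Onak, R. Rubinfeld, R. Servedio, A. Wan. Testing for concise representations. *FOCS*, 2007.

[DLM+08] I. Diakonikolas, H. Lee, K. Matulef, R. Servedio, A. Wan. Efficiently testing sparse $GF(2)$ polynomials. *ICALP*, 2008. arXiv:0805.1765.

[DR11] E. Dolev, D. Ron. Distribution-free testing for monomials with a sublinear number of queries. *Theory of Computing*, 2011.

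[FKR+04] E. Fischer, G. Kindler, D. Ron, S. Safra, A. Samorodnitsky. Testing juntas. *JCSS*, 2004.

[FS11] J. Fox, B. Sudakov. Dependent random choice. *Random Struct. Algorithms*, 2011.

[GGR98] O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.

[GS09] D. Glasner, R. Servedio. Distribution-free testing lower bound for basic Boolean functions. *Theory of Computing*, 2009.

[LCS+18] Z. Liu, X. Chen, R. Servedio, Y. Sheng, J. Xie. Distribution-free junta testing. *STOC*, 2018.

[RB91] R. Roth, G. Benedek. Interpolation and approximation of sparse multivariate polynomials over $GF(2)$. *SIAM J. Comput.*, 1991.

[SS96] R. Schapire, L. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. *JCSS*, 1996.

## A Proof of Theorem 5

### A.1 Finding the centers

Let $h=\lceil3s/\delta\rceil$ and $u_0=1$, and define

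$$m_i=(u_i+1)^s,\qquad \eta_i=\frac{\delta}{3m_i},\qquad u_{i+1}=\lceil4\eta_i^{-21m_i}\rceil .$$

Set $K=\max\{m_h,2su_h\}$. Let $\kappa_i=O(\log n)$ be the least positive odd integer with $\eta_i^{-10m_i\kappa_i}\ge4n$. By minimality,

$$\eta_i^{m_i\kappa_i}\ge\eta_i^{2m_i}(4n)^{-1/10}.\tag{1}$$

**Draw-Centers** chooses $i$ uniformly from $\{0,\dots,h-1\}$ and draws $m_i$ groups of $\kappa_i$ samples. It outputs the coordinatewise majority of each group, repeating centers if necessary so that there are $K$ of them.

*Proof of part 1.* Order the literals of each $T_j$ greedily. The next literal is one that maximizes the mass of the strings that falsify it and satisfy all earlier literals. Let $\rho_j(x)$ be the position of the first literal of $T_j$ that is false at $x$, or $\infty$ if there is none. The successive greedy masses are nonincreasing and sum to at most $1$. Hence, for every integer $v\ge1$ and every $\ell\in T_j$,

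$$\Pr[\rho_j(x)>v\text{ and }\ell\in Z(x)]\le1/v.\tag{2}$$

For each $x$, at most $s$ of the intervals $(u_i,u_{i+1}]$ contain some $\rho_j(x)$. So there is an $i<h$ with

$$\Pr[\exists j:\ u_i<\rho_j(x)\le u_{i+1}]\le s/h\le\delta/3.\tag{3}$$

Fix this $i$, and write $u,v,m,\eta,\kappa$ for $u_i,u_{i+1},m_i,\eta_i,\kappa_i$. Let $X$ consist of the literals in the first $u$ positions of each term, together with their negations. Then $|X|\le2su\le K$.

For $\sigma\in([u]\cup\{*\})^s$, define the *cell* $A_\sigma$ by requiring $\rho_j(x)=\sigma_j$ when $\sigma_j\in[u]$, and $\rho_j(x)>v$ when $\sigma_j=*$. There are $m$ cells. Call a cell *heavy* if its mass is at least $\eta$. We discard three sets of strings:

- The strings that lie in no cell. By (3) their mass is at most $\delta/3$.
- The strings in cells that are not heavy. Their mass is at most $m\eta=\delta/3$.
- The strings $x$ such that, for some $j$, $\rho_j(x)>v$ and a literal of $T_j\cap X$ is false at $x$. By (2) their mass is at most $2s^2u/v$. This is at most $\delta/3$, since $m\ge\max\{s,u\}$ and $v\ge(3m/\delta)^3$.

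Let $z$ be the majority of $\kappa$ independent samples conditioned to lie in a heavy cell $A_\sigma$. If $\sigma_j\in[u]$, the literal in position $\sigma_j$ of $T_j$ is false throughout the cell, so it is false at $z$. If $\sigma_j=*$, then by (2) each literal of $T_j$ is false at a given sample with probability at most $1/(v\eta)$. It is therefore false at $z$ with probability at most

$$2^\kappa(v\eta)^{-\kappa/2}\le\eta^{10m\kappa}\le\frac1{4n}.$$

There are $2n$ literals. So with probability at least $1/2$, $z$ satisfies every $T_j$ with $\sigma_j=*$. In that event $z$ covers every string of $A_\sigma$ that was not discarded.

Assign one group of samples to each cell. The group assigned to a heavy cell lies entirely in that cell with probability at least $\eta^\kappa$. The groups are independent, so the output is good with probability at least $h^{-1}(\eta^\kappa/2)^m$. By (1) this is at least $cn^{-1/10}$, for a constant $c>0$ that depends only on $s$ and $\delta$. ∎

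### A.2 Sparsity of the view

The idea of keeping a term false by leaving one of its false literals untouched comes from DNF learning [BR95, ANPS25].

*Proof of part 2.* For each center $z$ and each term with at least $s+2$ literals false at $z$, choose $s+2$ such literals. They belong to distinct variables. The probability that some chosen set has two variables in the same part is at most $Ks\binom{s+2}2/r\le0.01$. Suppose this does not happen, and fix $z$ and $U$ with $|U|\le s+1$.

A term with at least $s+2$ literals false at $z$ is false at $z(Y,U)$ for every $Y$, because one of its chosen variables is never flipped.

Consider any other term as a function of $Y$. Its literals that are true at $z$ together contribute one monomial. A literal $\ell$ that is false at $z$ becomes true exactly when $\bar\ell\in Y_U$, and this depends on at most one coordinate of $\{0,1\}^\Omega$. The term is thus a function of at most $s+2$ monomials.

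Hence $Y\mapsto f(z(Y,U))$ is a function of at most $s(s+2)$ monomials, and it is $t$-sparse. ∎

### A.3 The view determines the value

*Proof of part 3.* Let $z$ cover $x$. Obtain $F'$ from $F$ by replacing the dead terms with the constant $0$. Call a set $W\subseteq\Omega$ *admissible* if $W\cap X\subseteq Z(x)$. Both $Y$ and $Z(x)$ are admissible. We claim that, for every admissible $W$ and every $U$,

$$f(z(W,U))=F'[W_U].\tag{4}$$

A dead term has a literal $\ell\in X$ that is false at both $x$ and $z$. Its negation lies in $X\setminus Z(x)$, so it is not in $W$. Thus $\ell$ remains false at $z(W,U)$. A live term consists of literals that are true at $z$, so it is true at $z(W,U)$ exactly when it avoids $W_U$. This proves (4).

Regard $U$ as the zero set of a string in $\{0,1\}^r$. For fixed $W$, each map $U\mapsto T_j[W_U]$ is a monomial, so $U\mapsto F'[W_U]$ is $2^s$-sparse. It follows that

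$$U\mapsto F'[Y_U]+F'[Z(x)_U]$$

is $2^{s+1}$-sparse. By (4) and the assumption $P[Y]=P[Z(x)]$, it vanishes whenever $|U|\le s+1$. By Lemma 1 it vanishes everywhere. Taking $U=[r]$ gives $F'[Y]=F'[Z(x)]$.

Finally, $Z(x)\cap X$ meets every dead term and no live term. So $F'[W]=F[W\cup(Z(x)\cap X)]$ for every $W$. Applying this with $W=Y$ and with $W=Z(x)$ finishes the proof. ∎

## B Correctness of Test-Poly

*Proof of Lemma 2.* Let $A=(f(a_i\wedge b_j))_{i,j}$. Define a row vector and a column vector by

$$\phi(x)=(f(x\wedge b_j))_j\,A^{-1},\qquad\psi(y)=(f(a_i\wedge y))_i.$$

By the Schur complement formula, $(x,y)$ is an extension exactly when $f(x\wedge y)\ne\phi(x)\psi(y)$. For $k=0$ the right side is $0$ and the lemma is immediate, so assume $k\ge1$.

Let $B_y$ be the matrix whose $i$-th row is $\phi(a_i\wedge y)$, and consider the identity

$$\phi(x\wedge y)=\phi(x)B_y.\tag{5}$$

After multiplying on the right by $A$, its $j$-th entry reads $f(x\wedge y\wedge b_j)=\phi(x)\psi(y\wedge b_j)$. So (5) can be checked at a pair $(x,y)$ with $O(k^2)$ queries, and a failure gives an extension $(x,y\wedge b_j)$.

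The procedure checks (5) at all pairs $(a_i\wedge a_j,a_l)$ and $(\mathbf 1,a_i)$. These checks involve $O(k^4)$ distinct values of $f$. Suppose they all succeed. The first family gives $B_{a_j}B_{a_l}=B_{a_j\wedge a_l}$, so the matrices $B_{a_j}$ are commuting idempotents. By repeatedly splitting the space into kernel and image, we compute a basis $v_1,\dots,v_k$ of common eigenvectors. Write $B_{a_j}v_i=\lambda_{ji}v_i$.

The vector $\phi(a_j)$ is the $j$-th unit vector. The second family of checks therefore gives

$$(v_i)_j=\phi(\mathbf 1)B_{a_j}v_i=\lambda_{ji}\,\phi(\mathbf 1)v_i.$$

Since $v_i\ne0$, we conclude that $\phi(\mathbf 1)v_i=1$ and $(v_i)_j=\lambda_{ji}$. Define $\mu_i(x)=\phi(x)v_i$, and define the $c_i$ by $\psi(\mathbf 1)=\sum_ic_iv_i$. Then $\sum_ic_i\mu_i(x)=\phi(x)\psi(\mathbf 1)$, which proves part 1.

For part 2, suppose first that (5) holds at $(x,y)$ and at every $(y,a_j)$. Then

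$$(B_yv_i)_j=\phi(y\wedge a_j)v_i=\phi(y)B_{a_j}v_i=\mu_i(y)(v_i)_j,$$

and so $\mu_i(x\wedge y)=\phi(x)B_yv_i=\mu_i(x)\mu_i(y)$. It is therefore enough to find a pair at which $\mu_i$ is not multiplicative. A further $k+1$ checks of (5) then produce an extension.

Let $x_1,x_2,\dots$ be the given strings at which $\mu_i=1$. Evaluate $\mu_i$ at $\mathbf 1$, $x_1$, $x_1\wedge x_2$, and so on. We know that $\mu_i(\mathbf 1)=1$, so the first value $0$, if there is one, gives the required pair.

Otherwise the last string $x$ of this sequence has $\mu_i(x)=1$. The monomial formed by the variables that equal $1$ in $x$ is true at every $x_j$. By assumption it must then be true at some given string $y$ with $\mu_i(y)=0$. Thus $x\wedge y=x$, and $(x,y)$ is the required pair. ∎

*Proof of Theorem 2.* Every monomial $\mu$ satisfies $\mu(x\wedge y)=\mu(x)\mu(y)$. If $f$ is $s$-sparse, the matrix $(f(x\wedge y))_{x,y}$ therefore has rank at most $s$. No table of order $s+1$ exists, and the algorithm always accepts.

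Let $f$ be $\epsilon$-far from $s$-sparse, and consider a round that reaches Step 2. By the triangle inequality, either $f$ has distance at least $\epsilon/2$ from $\sum_ic_i\mu_i$, or some $\mu_i$ is $\epsilon/(2s)$-far from all monomials. In both cases the round accepts with conditional probability at most $1/(3s+3)$. There are at most $s+1$ rounds, so the algorithm accepts with probability at most $1/3$. The resource bounds were shown in Section 4.1. ∎

## C Completeness of Test-Class

**Theorem 6.** *If $f\in\mathcal C$, then **Test-Class** accepts with probability at least $2/3$.*

*Proof.* Let $F=g(T_1,\dots,T_s)$ be a representation showing that $f\in\mathcal C$, and take $X$ from Theorem 5.

Consider a good list of centers, any partition, and any $L$. Obtain $H$ from $F$ by intersecting every term with $X\cup L$. Then $(X,H)$ is a model, and $H[W]=F[W]$ for all $W\subseteq X\cup L$. By part 3 of Theorem 5, this model explains every covered string. By Markov's inequality, the probability that more than an $\epsilon/4$ fraction of the new samples are uncovered is at most $4\delta/\epsilon=0.01$. So every good list has score at least $0.99$.

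By part 1, Step 1 produces a good list except with probability $e^{-5}$. The estimates are accurate except with probability $0.01$. When both events occur, Step 2 selects a list whose score is at least $0.97$, so Step 3 rejects with probability at most $0.03$.

The partition in Step 3 is independent of the selected list. By part 2, all components of $P$ are $t$-sparse except with probability $0.01$. In that case Step 4 accepts, because **Test-Poly** has one-sided error. The total failure probability is at most $e^{-5}+0.05<1/3$. ∎

## D Soundness of Test-Class

**Theorem 7.** *If $f$ is $\epsilon$-far from $\mathcal C$, then **Test-Class** accepts with probability at most $1/3$.*

We derive this from the following lemma, in which $P$ need not be related to $f$.

**Lemma 3.** *Let $f$ be $\epsilon$-far from $\mathcal C$, and let $P:\{0,1\}^\Omega\to\{0,1\}^d$ have $t$-sparse components. Then **Fit**$(f,P)$ accepts with probability at most $0.02$.*

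*Proof of Theorem 7.* Condition on the selected list and the partition. These determine $P$ and $\mathcal D^*$. If some component of $P$ is $1/(100dq)$-far from $t$-sparse under $\mathcal D^*$, then Step 4 accepts with probability at most $1/3$.

Otherwise there is an oracle $\hat P$ with $t$-sparse components such that $\Pr_{\mathcal D^*}[P\ne\hat P]\le1/(100q)$. By the definition of $\mathcal D^*$, the expected number of queries in a run of **Fit**$(f,P)$ at which $P\ne\hat P$ is at most $0.01$. If there is no such query, the run is identical to the run of **Fit**$(f,\hat P)$ with the same coins and samples. By Lemma 3, Step 3 passes with probability at most $0.03$. ∎

*Proof of Lemma 3.* The components of $P$ involve at most $dt$ monomials. Put two literals in the same *class* if they have the same sign and belong to exactly the same ones among these monomials. There are at most $w=2^{dt+1}$ classes, and $P[Y]$ depends only on which classes $Y$ meets.

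*Compress succeeds.* Each literal that **Compress** adds to $R$ belongs to a class that $R$ does not yet meet, since otherwise it could not change $\Phi$. After $w$ additions, $R\subseteq Z$ would meet every class, and then $\Phi(R)=\Phi(Z)$. So the output always satisfies $R\subseteq Z$ and

$$P[R\cup Y]=P[Z\cup Y]\quad\text{for all }Y\subseteq L.\tag{6}$$

*Most strings contribute nothing new.* Call $x$ *settled* for $L$ if each literal of **Compress**$(P,L,Z(x))$ either belongs to $L$ or lies in a class with more than $K$ members in $L$. Consider the potential

$$\sum_{\text{classes }Q}\min\{|Q\cap L|,K+1\}\le w(K+1).$$

It increases whenever Step 1 of **Fit** processes a sample that is not settled. If that step ran for $M$ iterations, at most $w(K+1)$ of its samples could be unsettled. The actual number of iterations is uniform in $\{0,\dots,M-1\}$. Hence the expected mass of unsettled strings for the final $L$ is at most $w(K+1)/M\le\delta$. With probability at least $0.99$ this mass is at most $\epsilon/4$. Fix such an $L$.

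*Every model expands to a member of $\mathcal C$.* Let $(X,H)$ be a model. In each term of $H$, replace every literal of $L\setminus X$ by its entire class. This preserves $g$ and the signs of the literals, so the result computes a function $f'\in\mathcal C$. Given $x$, put

$$Y=(Z(x)\cap X\cap L)\ \cup\ \{\ell\in L\setminus X:\text{ the class of }\ell\text{ meets }Z(x)\}.$$

Then $Y\subseteq L$ and $Y\cap X\subseteq Z(x)$, and by construction

$$f'(x)=H[Y\cup(Z(x)\cap X)].\tag{7}$$

Suppose that $x$ is settled, and let $R$ be the output of **Compress**$(P,L,Z(x))$. Every class met by $Y$ is met by $Z(x)$.

Also, every class met by $R$ is met by $Y$. To see this, let $\ell\in R\subseteq Z(x)$. If $\ell\in L$, then $\ell\in Y$. Otherwise the class of $\ell$ has more than $K\ge|X|$ members in $L$. One of them lies outside $X$, and that member belongs to $Y$.

These two observations and (6) give

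$$P[Y]=P[R\cup Y]=P[Z(x)\cup Y]=P[Z(x)].$$

So if the model explains $x$, then Definition 3 and (7) show that $f'(x)=f(x)$.

*No model fits the sample.* The function $f'$ differs from $f$ on mass at least $\epsilon$, and the unsettled strings have mass at most $\epsilon/4$. Every model therefore fails to explain a set of mass at least $3\epsilon/4$. The new samples are independent of $L$. By Hoeffding's inequality, a given model passes Step 3 of **Fit** with probability at most $1/(100\Lambda)$. A union bound over the models completes the proof. ∎

Theorems 6 and 7, together with Section 4.1, prove part 1 of Theorem 1.

## E Lower bounds

### E.1 The exponent 1/3 is optimal

*Proof of part 2 of Theorem 1.* Choose $g\in G$ and $a$ with $g(a)\ne g(\mathbf 1)$. Given a monomial $T$, put $T_j=T$ when $a_j=0$ and $T_j=\emptyset$ otherwise. This shows that $\mathcal C$ contains all monomials or all their negations. By negating the class if necessary, assume the former.

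Let $\beta=\epsilon_04^{-s-1}$ and $\epsilon_s=\gamma=\beta\epsilon_0/6$. We turn a $q$-query tester for $\mathcal C$ with distance $\gamma$ into a tester for monomials with distance $\epsilon_0$ that makes $O((q+1/\gamma)\log n)$ queries. The bound then follows from Theorem 4.

The new tester first rejects if $f(\mathbf 1)=0$. It uses representative indices, as in [DR11]. Given $x'$ with $f(x')=0$, a deterministic binary search along a monotone path from $\mathbf 1$ to $x'$ finds a coordinate $i(x')$ at which $f$ drops from $1$ to $0$. This coordinate is zero in $x'$.

Draw $x,x'\sim\mathcal D$ independently, and call the pair *active* if $f(x)=1$ and $f(x')=0$. For an active pair, let $y$ be $x$ with coordinate $i(x')$ set to zero. For any other pair, let $y=x$. Let $\mathcal D'$ be the equal mixture of the distributions of $x$ and $y$. It can be sampled with $O(\log n)$ queries.

The new tester draws $\lceil2/\gamma\rceil$ pairs and rejects if an active pair has $f(y)=1$. Otherwise it runs the tester for $\mathcal C$ on $f$ under $\mathcal D'$. If $f$ is a monomial, then $i(x')$ is always one of its variables, so $f$ is accepted with probability at least $2/3$.

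Conversely, suppose $f$ is accepted with probability greater than $1/3$. Then $\Pr[\text{active and }f(y)=1]<\gamma$, and some $h=g'(T_1,\dots,T_s)\in\mathcal C$ has distance less than $\gamma$ from $f$ under $\mathcal D'$. Hence

$$\Pr[\text{active and }h(x)=h(y)]<3\gamma.\tag{8}$$

Give coordinate $i$ the weight $\Pr[f(x')=0\text{ and }i(x')=i]$. Call it *heavy* if its weight is at least $\beta$, and *light* otherwise. Divide the coordinates into at most $4^s$ groups, according to which $T_j$ contain their positive literals and which contain their negative literals. Let $S$ consist of all heavy coordinates, together with the light coordinates of each group whose light coordinates have total weight at least $2\beta$. We compare $f$ with the monomial on $S$.

If $f(x')=0$ and $x'$ satisfies this monomial, then $i(x')\notin S$. Such strings have mass at most $2\beta4^s=\epsilon_0/2$.

Now fix $x$ with $f(x)=1$ and $x_i=0$ for some $i\in S$. We claim that, with probability at least $\beta$ over $x'$, the pair is active and $h(x)=h(y)$.

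- If $i$ is heavy, the event $i(x')=i$ gives $y=x$.
- If $i$ is light, consider zeroing a coordinate $i'$ in the group of $i$. This changes no term, unless $i'$ is the only coordinate of the group at which $x$ equals $1$. The light coordinates of the group, with that one excluded, still have weight at least $\beta$.

By (8), such strings $x$ have mass less than $3\gamma/\beta=\epsilon_0/2$. So $f$ is not $\epsilon_0$-far from the monomials. ∎

### E.2 Logarithmic size requires linearly many queries

*Proof of Theorem 3.* Let $k=\min\{\lfloor(s-9)/5\rfloor,\lfloor\log_2(n/3)\rfloor\}$ and $N=2^k$. We show that $q=\lfloor N/1000\rfloor$ queries do not suffice. Taking $s_0$ large and $c_0$ small makes $N$ large and $s/N$ as small as we wish.

*The instances.* Fix disjoint sets $V_1,V_2,V_3$ of $N$ variables each, with union $V$. Our functions ignore the other variables and our distributions set them to $1$, so we identify a string with its zero set $Y\subseteq V$.

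Choose $\lambda:V\to GF(2)^k$ and $\chi:V\to GF(2)$ uniformly, and extend them to sets by summation. A *triple* has one element in each $V_p$. A triple $\tau$ is *valid* if $\lambda(\tau)=0$. Let $W$ be the number of valid triples. Let $\mathcal D$ be uniform on them, or arbitrary if $W=0$.

- In a *yes* instance, $f[Y]=1$ exactly when $Y$ meets every $V_p$, the map $(\lambda,\chi)$ is constant on each $Y\cap V_p$, and the three constants sum to zero.
- In a *no* instance, $f$ takes independent uniform values on the valid triples and is zero elsewhere.

For $j\in[k+1]$ and $b\in\{0,1\}^3$ of even weight, let $T_{j,b}$ be the monomial consisting of all $v\in V_p$, for $p=1,2,3$, such that the $j$-th bit of $(\lambda(v),\chi(v))$ differs from $b_p$. A yes function equals

$$\bigwedge_{p=1}^3\ \bigvee_{v\in V_p}\bar x_v\ \wedge\ \bigwedge_{j=1}^{k+1}\ \bigvee_bT_{j,b}.$$

This is a depth-three formula with $5k+9\le s$ gates. When $Y$ meets all three sets, at most one $T_{j,b}$ is true for each $j$. So the same function is also the indicator that

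$$\sum_{j,b}T_{j,b}-4(k+1)\sum_p\prod_{v\in V_p}x_v-\big(k+\tfrac12\big)>0,$$

and this polynomial has at most $s$ monomials. Thus yes functions belong to all four classes.

The validity events are pairwise independent and $\mathbb E W=N^2$. By Chebyshev's inequality, $W\ge N^2/2$ except with probability $4/N^2$. Each class induces at most $2^{O(s(N+s))}\le2^{N^2/50}$ functions on these variables. For signs of polynomials, this count uses the bound $2^{O(s^2)}$ on the number of halfspaces over $\{0,1\}^s$. A fixed function is within distance $1/3$ of the no function with probability at most $e^{-W/18}$. So a no instance is $1/3$-far from the class with probability at least $0.99$.

*Planting the samples.* We may give the tester $q$ labeled samples $\tau_1,\dots,\tau_q$ at the start, and then allow it $q$ queries. Call a sequence of triples *generic* if the symmetric difference of any two or more of them has at least four elements. In a generic sequence the incidence vectors are linearly independent. Moreover, the $\tau_i$ are the only nonempty sets of size at most three in their span.

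Suppose $j\ge2$ triples have a symmetric difference of size at most three. Then at least $\lceil(3j-3)/2\rceil\ge j$ of their $3j$ entries repeat an earlier entry. So independent uniform triples are generic with a probability $\pi$ that satisfies

$$1-\pi\le\sum_{j\ge2}\binom qj2^{3j}\Big(\frac jN\Big)^j\le\sum_{j\ge2}\Big(\frac{8eq}N\Big)^j<0.0005.$$

In the *planted* experiment, we choose a uniform generic sequence and then choose $\lambda$ uniformly subject to all $\tau_i$ being valid. On its support, the ratio of the planted probability of $(\lambda,\tau_1,\dots,\tau_q)$ to the true probability is $(W/N^2)^q/\pi$. In the planted experiment every other triple is valid with probability $1/N$, so $\mathbb EW\le N^2+q$.

By Jensen's inequality, the relative entropy of the planted experiment with respect to the true one is at most

$$q\ln(1+q/N^2)+\ln(1/\pi)<0.001.$$

By Pinsker's inequality, their total variation distance is less than $0.03$.

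*Queries reveal nothing.* In the planted experiment the sample labels are independent uniform bits, and they are independent of $\lambda$. For no instances this holds by definition. For yes instances it holds because the labels are $1+\chi(\tau_i)$ and the $\tau_i$ are linearly independent.

Consider the reference oracle that returns the label on each $\tau_i$ and returns $0$ elsewhere. Given the samples and their labels, the tester's queries to this oracle are independent of $\lambda$.

For either kind of instance, the reference answer to a query $Y$ can be wrong only if $\lambda(S)=0$ for one set $S$ determined by $Y$. If $Y$ has two elements in the same $V_p$, take $S$ to be the first such pair. If $Y$ is a triple other than the $\tau_i$, take $S=Y$. In all remaining cases the answer is correct. The set $S$ lies outside the span of the $\tau_i$, so $\lambda(S)=0$ with probability $1/N$. Hence all $q$ answers are correct except with probability $q/N\le0.001$.

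It follows that the tester's acceptance probabilities on yes and no instances differ by at most $2(0.03+0.001)$. A correct tester would make them differ by at least $1/3-0.01$, a contradiction. ∎
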